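# The Cost of Estimating the Marginal State in One-Way Secret-Key Generation from Degraded Compound Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tavangaran, Boche and Schaefer found the one-way secret-key capacity of degraded compound sources with finitely many marginal states. This paper determines what is lost at blocklength $n$ when that finiteness is dropped. Alphabets are finite, the public message is unconstrained, the transmitter may randomize, and secrecy is measured in variational distance. If degradedness is stable under small perturbations and the transmitter's letter probabilities are bounded away from zero, key generation is equivalent to an interval estimation problem, up to $O(\log n)$ bits and polynomially small changes of the error levels. Under a weaker, local form of degradedness, we give a necessary and sufficient condition for the loss relative to $n$ times the capacity to be $O(\sqrt n)$. The loss can exceed any prescribed $o(n)$ sequence, even for a binary source whose marginal identifies the state and whose states all have the same capacity. Finally, for smooth, identifiable, stably degraded families with a unique, interior and nondegenerate worst state, we find the exact second-order term. It involves the inverse Fisher information of the transmitter's marginal.

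## I. Introduction

Two terminals that observe correlated sequences can agree by public discussion on a Secret Key (SK) that is secure against unlimited computing power. Maurer [1] and Ahlswede and Csiszár [2] developed this theory for known statistics. For a compound source, the statistics are only known to lie in a given set.

Tavangaran, Boche and Schaefer [3] treat compound sources by a one-way protocol with two phases. The transmitter first identifies the distribution of her own sequence, called the marginal state. She then uses a code for all states with that marginal. The main theorem of [3] is a single-letter capacity formula for degraded sources. It allows infinitely many states but only finitely many marginals, so the first phase fails with exponentially small probability. This assumption is kept in [4]. Boche and Janßen [5] replace it by a continuity condition, called regularity, under which knowing the marginal does not increase the capacity. They also give an irregular source for which it does.

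These results concern limiting rates. For a known degraded source, Hayashi, Tyagi and Watanabe [6] found the second-order key length of interactive protocols. One-way protocols for known sources are analyzed in [7]–[9], and wiretap channels in [10]. Khatri et al. [11] prove second-order achievability for compound sources with a fixed marginal. The universal protocol of [12] is interactive. To our knowledge, no earlier converse quantifies the cost of estimating the marginal.

This work shows how far the finiteness assumption of [3] can be relaxed. We call the difference between $n$ times the capacity and the optimal key length the *loss*. Local and stable degradedness are defined in Section II.

1. For stably degraded sources, every protocol can be converted into an interval estimator and conversely, at a cost of $O(\log n)$ bits and a polynomially small change of the error levels.
2. For locally degraded sources, the loss is bounded on both sides by a modulus of continuity. It is $O(\sqrt n)$ under the hypotheses of [3, Theorem 3], and in general exactly when a Lipschitz condition holds.
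3. For a class of regular, degraded binary erasure sources, we compute the loss with its leading constant. It can exceed any given $o(n)$ sequence, so the results of [5] admit no general rate of convergence.
4. For smooth, identifiable, stably degraded families with a unique, interior and nondegenerate worst state, we determine the coefficient of $\sqrt n$ in the loss.

Several tools are borrowed. Lemma 5 is a list version of the conditional independence testing bound of Tyagi and Watanabe [13]. Pairing the receiver of one state with the eavesdropper of another is the converse idea of [3], and [5] exploits marginals that are too close to distinguish. The Hellinger modulus is modeled on that of Donoho and Liu [14]. The Gaussian limit and the flat prior in the proof of Theorem 4 are standard in the Hájek–Le Cam theory [15].

Section II describes the model, Section III states the results, and Section IV proves them. Section V concludes.

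*Notation:* Logarithms are to base 2 unless stated otherwise, and $h_2$ is the binary entropy function. For distributions $P,P'$, the variational distance is $\frac12\|P-P'\|_1$ and the Hellinger distance is $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. For a channel $W$, $\mathsf H(P,W)$ is the conditional entropy of the input given the output when the input has law $P$. We write $V\preceq W$ if $V=WT$ for a stochastic matrix $T$. A standard normal variable exceeds $z_\epsilon$ with probability $\epsilon$. The symbols $o_P$ and $O_P$ denote orders in probability.

## II. SK Generation Model

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, respectively. The triples $(X_i,Y_i,Z_i)$ are independent and identically distributed (iid) on a finite set $\mathcal X\times\mathcal Y\times\mathcal Z$.

**Definition 1.** A compound source is a family $\{(P_s,W_s,V_s)\}_{s\in\mathcal S}$ with an arbitrary nonempty index set. In state $s$, $X$ has law $P_s$, and $W_s$ and $V_s$ are the channels from $X$ to $Y$ and to $Z$. The equivocations of Bob and Eve are
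$$a_s=\mathsf H(P_s,W_s),\qquad b_s=\mathsf H(P_s,V_s).$$

The dependence between $Y$ and $Z$ given $X$ is irrelevant for one-way protocols.

**Definition 2.** In a protocol, Alice applies a stochastic map to $X^n$ and obtains a key $K\in\mathcal K$ and a public message $M$, both with finite range. Bob computes $K'$ from $(Y^n,M)$. It is an $(n,\epsilon,\delta)$-protocol if, in every state,
$$\Pr(K\ne K')\le\epsilon,\qquad \tfrac12\|P_{KMZ^n}-\mathrm{Unif}_{\mathcal K}\times P_{MZ^n}\|_1\le\delta .$$
The supremum of $\log|\mathcal K|$ over these protocols is $L_n(\epsilon,\delta)$.

The protocols of [3] are deterministic, and their secrecy is measured by the security index $\log|\mathcal K|-H(K|M,Z^n)$. By Pinsker's inequality, an index of at most $2\delta^2/\ln2$ implies the second condition above. All our upper bounds on the key length therefore apply to those protocols.

**Definition 3.** The source is *locally degraded* if, for some $\rho>0$,
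$$d(P_r,P_t)\le\rho\quad\Longrightarrow\quad V_t\preceq W_r .$$
A $\rho$-perturbation of a channel is a channel that differs from it by at most $\rho$ in each entry and keeps its zero entries. The source is *stably degraded* if, for some $\rho>0$, we have $P_s(x)\ge\rho$ for all $s,x$, and $V'\preceq W'$ for all $\rho$-perturbations $W'$ of $W_r$ and $V'$ of $V_t$ whenever $d(P_r,P_t)\le\rho$.

The sources of [3, Theorem 3] are locally degraded: take $\rho$ below the least distance between distinct marginals. Channel rows at letters of probability zero can be taken as copies of the row at a fixed letter in the support of that marginal.

A compact family with positive marginals is stably degraded if, whenever $P_r=P_t$, the matrix $W_r$ has rank $|\mathcal X|$ and $V_t=W_rT$ with $T$ entrywise positive. Indeed, this property of $(W_r,V_t)$ is open. For nearby $(W',V')$, use $T'=T+W'^{+}(V'-W'T)$, where $W'^{+}$ is the pseudoinverse.

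The next definition describes a purely statistical problem. Let $Q_n$ be the type of $X^n$. Let $A_n$ be $n$ times the conditional entropy $H(X|Y)$ under the joint type of $(X^n,Y^n)$. Define $B_n$ in the same way from $(X^n,Z^n)$.

**Definition 4.** An estimator is a real random variable $\Lambda$ with finitely many values, drawn with independent randomness from a law that depends only on $Q_n$. A real number $k$ is $(n,\epsilon,\delta)$-*admissible* if some estimator satisfies, in every state,
$$\Pr(\Lambda<A_n)\le\epsilon,\qquad \Pr(\Lambda+k>B_n)\le\delta .$$
The supremum of the admissible numbers is $E_n(\epsilon,\delta)$.

Thus Alice has to place an interval of length $k$ inside $[A_n,B_n]$ without seeing either endpoint.

## III. SK Length Results

The first theorem reduces key generation to Definition 4.

**Theorem 1.** *Let $\epsilon,\delta\ge0$ and $0<\eta<1$. Put $\Delta=c_0\log((n+1)/\eta)$, for a suitable $c_0$ depending only on the alphabet sizes.*

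*a) For every compound source and every $n$,*
$$L_n(\epsilon+\eta,\delta+\eta)\ge E_n(\epsilon,\delta)-\Delta .$$

*b) For a stably degraded source and $n\ge c'\log(2/\eta)$, where $c'$ depends only on $\rho$ and the alphabet sizes,*
$$E_n(\epsilon+\eta,\delta+\eta)\ge L_n(\epsilon,\delta)-\Delta .$$

*Proof sketch:* For a), Alice sends a hash of about $\Lambda$ bits. In b) the protocol is arbitrary, and its message length need not estimate anything. We instead condition Bob's error probability on the joint type of $(X^n,Y^n)$. A monotone envelope of these conditional probabilities serves as the distribution function of $\Lambda$. ∎

To describe the order of the loss, define for $u>0$
$$\Psi(u)=\inf\{b_t-a_r: d(P_r,P_t)\le u\},\qquad C=\lim_{u\downarrow0}\Psi(u),\qquad \omega(u)=C-\Psi(u).$$

**Theorem 2.** *Let the source be locally degraded, and let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. There are $c_1,c_2,c_3>0$, depending only on $\epsilon,\delta$ and the alphabet sizes, such that for $n\ge\rho^{-2}$,*
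$$n\,\omega\Big(\frac{c_1}{\sqrt n}\Big)-c_3\sqrt n\ \le\ nC-L_n(\epsilon,\delta)\ \le\ n\,\omega\Big(\frac{c_2}{\sqrt n}\Big)+c_3\sqrt n. \tag{1}$$
*In particular, $L_n(\epsilon,\delta)/n\to C$. The loss is $O(\sqrt n)$ if and only if there is a function $\lambda$, Lipschitz with respect to $d$, such that*
$$a_s\le\lambda(P_s)\le b_s-C\qquad\text{for all }s\in\mathcal S. \tag{2}$$

With finitely many marginals, $\omega$ vanishes near zero and $C$ is the formula of [3, Theorem 3]. Condition (2) is the exact replacement for finiteness if an $O(\sqrt n)$ loss is required.

The following sources violate (2). Let $w:[0,\frac14]\to[0,\frac18]$ be continuous, concave and nondecreasing, with $w(0)=0$ and $w(u)/u\to\infty$ as $u\downarrow0$. In state $\theta\in[0,\frac14]$, let $X$ be binary with $\Pr(X=1)=\frac12+\theta$. Bob and Eve observe $X$ through erasure channels with erasure probabilities
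$$\frac{1/8+w(\theta)}{h_2(1/2+\theta)}\qquad\text{and}\qquad\frac{5/8+w(\theta)}{h_2(1/2+\theta)}. \tag{3}$$
The first is below $0.31$, and the second lies in $[0.625,0.93]$. Hence $V_t\preceq W_r$ for all pairs of states, and this persists under $\frac18$-perturbations. The marginal determines the state continuously, so the source is regular in the sense of [5]. Moreover,
$$a_\theta=\tfrac18+w(\theta),\qquad b_\theta=a_\theta+\tfrac12,\qquad C=\tfrac12 .$$
By Theorem 2, each state on its own has capacity $\frac12$ and loss $O(\sqrt n)$, uniformly in $\theta$.

**Theorem 3.** *For the source (3) and all $\epsilon,\delta\in(0,\frac12)$,*
$$\frac n2-L_n(\epsilon,\delta)=(1+o(1))\;n\,w\Big(\frac{z_\epsilon+z_\delta}{2\sqrt n}\Big). \tag{4}$$
*For every positive sequence $\gamma_n=o(n)$, there is a $w$ for which this loss exceeds $\gamma_n$ for all such $\epsilon,\delta$ and all sufficiently large $n$.*

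For analytic families, the possible orders can be listed.

**Corollary 1.** *Let a locally degraded source be parametrized by a compact semialgebraic set. Assume that the entries of $P_s,W_s,V_s$ are real-analytic on a neighborhood of this set, and that their nonzero values are bounded away from zero. For $\epsilon,\delta$ as in Theorem 2, the loss is either $O(\sqrt n)$ or $\Theta(n^{1-q/2})$ for a rational $q\in(0,1)$. Every such $q$ occurs.*

The last result gives the exact second-order term for smooth families. Let $\mathcal S\subset\mathbb R^p$ be compact, and assume the following.

- **(S1)** The source is stably degraded. The triple $(P_\theta,W_\theta,V_\theta)$ is continuous in $\theta$, its zero pattern does not depend on $\theta$, and $\theta\mapsto P_\theta$ is injective.
- **(S2)** The function $b_\theta-a_\theta$ has a unique minimizer, taken to be $\theta=0$, which is interior to $\mathcal S$. The triple is continuously differentiable near $0$.
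- **(S3)** The Fisher information matrix $J$ of $\{P_\theta\}$ at $0$ is nonsingular, and the number $v_Y$ in (5) is positive.

By compactness, $C=b_0-a_0$. In state $0$, put
$$\imath_Y=-\log P_{X|Y}(X|Y),\qquad f_Y(x)=\mathbb E[\imath_Y|X=x],\qquad \sigma_Y^2=\mathbb E\,\mathrm{Var}(\imath_Y|X),$$
and define $\imath_Z,f_Z,\sigma_Z^2$ likewise. Let $\alpha$ and $\beta$ be the gradients at $0$ of $\theta\mapsto\mathsf H(P_0,W_\theta)$ and $\theta\mapsto\mathsf H(P_0,V_\theta)$. Set
$$\begin{aligned}
v_Y&=\sigma_Y^2+\alpha^{\mathsf T}J^{-1}\alpha,\qquad v_Z=\sigma_Z^2+\beta^{\mathsf T}J^{-1}\beta,\\
v_0&=\mathrm{Var}\big(f_Z(X)-f_Y(X)\big)-(\beta-\alpha)^{\mathsf T}J^{-1}(\beta-\alpha).
\end{aligned}\tag{5}$$
The proof will show that $v_0\ge0$.

Let $G_0,G_Y,G_Z$ be centered Gaussian variables with variances $v_0,v_Y,v_Z$. Call $u\in\mathbb R$ *feasible* for $(\epsilon,\delta)$ if there is a random variable $\xi\in[-\infty,\infty]$, with $(\xi,G_0)$ independent of $(G_Y,G_Z)$, such that
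$$\Pr(\xi<G_Y)\le\epsilon,\qquad\Pr(\xi>u+G_0+G_Z)\le\delta. \tag{6}$$
The dependence between $G_Y$ and $G_Z$ does not affect (6). Let $\kappa(\epsilon,\delta)$ be the infimum of the feasible numbers.

**Theorem 4.** *Assume (S1)–(S3), and let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Then*
$$L_n(\epsilon,\delta)=nC-\kappa(\epsilon,\delta)\sqrt n+o(\sqrt n).$$
*The dispersion $v:=\lim_{\epsilon\downarrow0}\kappa(\epsilon,\epsilon)^2/z_\epsilon^2$ is*
$$v=v_0+\Big(\sqrt{\sigma_Y^2+\alpha^{\mathsf T}J^{-1}\alpha}+\sqrt{\sigma_Z^2+\beta^{\mathsf T}J^{-1}\beta}\,\Big)^2. \tag{7}$$
*If $v_0=0$ and $v_Y=v_Z$, then $\kappa(\epsilon,\delta)=\sqrt{v_Y}\,(z_\epsilon+z_\delta)$.*

*Proof sketch:* Alice predicts $A_n$ and $B_n$ from an efficient estimate of $\theta$. The normalized prediction errors $G_Y$ and $G_Z$ each consist of channel noise and a Cramér–Rao term. The variable $G_0$ is the fluctuation of $B_n-A_n$ that she can observe. A flat prior on the states near $0$ shows that she cannot predict better, and Theorem 1 transfers this to all protocols. ∎

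As an example, let $|\theta|\le\frac18$ and $\Pr(X=1)=\frac12+\mu\theta$, where $0<\mu\le\frac12$. Let Bob and Eve have erasure probabilities $\frac14+\theta$ and $\frac34+\theta+\theta^2$. Since $h_2(x)\ge4x(1-x)$,
$$b_\theta-a_\theta\ge(1-\theta^2)(\tfrac12+\theta^2)>\tfrac12\qquad(\theta\neq0).$$
Here $J=4\mu^2$, $\alpha=\beta=1$, $\sigma_Y^2=\sigma_Z^2=\frac3{16}$ and $v_0=0$. Therefore
$$L_n(\epsilon,\delta)=\frac n2-(z_\epsilon+z_\delta)\sqrt{n\Big(\frac3{16}+\frac1{4\mu^2}\Big)}+o(\sqrt n).$$
The worst state is the same for every $\mu$, yet the second-order coefficient is unbounded as $\mu\downarrow0$.

## IV. Proofs

Subsection A collects standard facts. Subsection B proves three lemmas, and Subsection C proves the results of Section III.

### A. Preliminaries

Put $N=(n+1)^{|\mathcal X||\mathcal Y||\mathcal Z|}$.

**Lemma 1** ([16, Chapter 2]). *There are at most $N$ joint types on $\mathcal X\times\mathcal Y\times\mathcal Z$, or on a product of fewer of these alphabets. Given their joint type, iid sequences are uniform on the type class. A nonempty conditional type class with conditional entropy $H$ has between $2^{nH}/N$ and $2^{nH}$ elements.*

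**Lemma 2** (leftover hash lemma [17]). *Let $X$ be uniform on a set of size $S$, and let $\varphi$ be an independent, uniformly random function into a set of size $S'$. Then $(\varphi(X),\varphi)$ is within variational distance $\frac12\sqrt{S'/S}$ of $\mathrm{Unif}\times P_\varphi$.*

**Lemma 3.** *a) $\frac12\|P^n-P'^n\|_1\le\sqrt n\,d(P,P')$.*

*b) Conditional entropy is a Lipschitz function of the joint distribution with respect to $d$. The constant depends only on the alphabet sizes.*

*c) For $\eta>0$ there is a $c$, depending only on $\eta$ and the alphabet sizes, such that in every state $s$, with probability at least $1-\eta$,*
$$d(Q_n,P_s)\le c/\sqrt n,\qquad|A_n-na_s|\le c\sqrt n,\qquad|B_n-nb_s|\le c\sqrt n. \tag{8}$$

*Proof.* The Cauchy–Schwarz inequality bounds the variational distance by $d$, and $1-d^2/2$ is multiplicative over products. This gives a). Part b) holds because $x^2\log x^2$ is Lipschitz on $[0,1]$ and marginalization does not increase $d$. The type $Q$ of $n$ samples from a law $P$ on $m$ letters satisfies
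$$\mathbb E\,d(Q,P)^2\le\sum_{x:P(x)>0}\frac{\mathbb E(Q(x)-P(x))^2}{P(x)}\le\frac mn .$$
Markov's inequality and b) now give c). ∎

**Lemma 4** (Le Cam's third lemma [15, Theorem 6.6]). *Let $\mathbb P_n'\ll\mathbb P_n$. Suppose that under $\mathbb P_n$ the pair $(S_n,d\mathbb P_n'/d\mathbb P_n)$ converges in law to $(S,\Omega)$ with $\mathbb E\Omega=1$. Then under $\mathbb P_n'$ the vector $S_n$ converges to the law $\mathcal B\mapsto\mathbb E[1_{\mathcal B}(S)\Omega]$.*

### B. Security, Coupling and Approximation Lemmas

The secrecy condition of Definition 2 implies, for any lists $\mathcal L(z^n,m)\subset\mathcal K$ of size at most $\nu$, that
$$\Pr\big(K\in\mathcal L(Z^n,M)\big)\le\delta+\nu/|\mathcal K|. \tag{9}$$
The next lemma supplies lists that tend to contain the key whenever Bob decodes it.

**Lemma 5.** *Let $X,Y,Z$ be finite random variables. Let $(K,M)$ be obtained from $X$ by a stochastic map, and let $K'$ be a function of $(Y,M)$. For $\nu>0$, put*
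$$\mathcal L(z,m)=\{j:\Pr(K=j|Z=z,M=m)>1/\nu\},$$
*with the empty list at pairs of probability zero. These lists have size at most $\nu$ and depend only on the stochastic map and $P_{XZ}$. For every real $u$,*
$$\Pr\big(K=K',\,K\notin\mathcal L(Z,M)\big)\le\Pr\Big(\log\frac{P(X,Y|Z)}{P(X|Z)P(Y|Z)}>u\Big)+\frac{2^u}{\nu}.$$

*Proof.* Only the inequality needs proof. Outside the event on its right side, the law of $(X,Y,Z,K,M)$ is at most $2^u$ times the law obtained from $P_ZP_{X|Z}P_{Y|Z}$ and the same stochastic map. Under the latter law, $(K,M,Z)$ has its original distribution, and $K$ is independent of $Y$ given $(Z,M)$. Given $(Y,Z,M)$, a value $K'$ outside the list therefore equals $K$ with probability at most $1/\nu$. ∎

For joint types $\pi_Y$ on $\mathcal X\times\mathcal Y$ and $\pi_Z$ on $\mathcal X\times\mathcal Z$, write $A(\pi_Y)$ and $B(\pi_Z)$ for the corresponding values of $A_n$ and $B_n$.

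**Lemma 6.** *Let $\pi_Y=Q\times W'$ and $\pi_Z=Q\times V'$ be joint types of length $n$ with $V'\preceq W'$. There is a joint type $\pi$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ with these marginals such that*
$$nI_\pi(X;Y|Z)\le B(\pi_Z)-A(\pi_Y)+c\log(n+1),$$
*where $c$ depends only on the alphabet sizes.*

*Proof.* There is a distribution $\pi^*$ with the given marginals under which $X-Y-Z$ is a Markov chain. For each $x$, the matrix $n\pi^*(x,\cdot,\cdot)$ has integer row and column sums. Consider the matrices with these sums whose entries lie between the floors and ceilings of its entries. They form a nonempty polytope, whose vertices are integral because bipartite incidence matrices are totally unimodular [18].

Choosing a vertex for each $x$ gives a joint type $\pi$ with the required marginals and with all entries within $1/n$ of $\pi^*$. By the uniform continuity of entropy [16, Lemma 2.7], $nH_\pi(X|Y,Z)$ differs from $nH_{\pi^*}(X|Y,Z)=A(\pi_Y)$ by $O(\log(n+1))$. Since $nH_\pi(X|Z)=B(\pi_Z)$, the claim follows. ∎

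**Lemma 7.** *Let $v_Y>0$, $\epsilon,\delta>0$ and $\epsilon+\delta<1$.*

*a) If $u$ is feasible for $(\epsilon+\eta,\delta+\eta)$ for every $\eta>0$, then it is feasible for $(\epsilon,\delta)$.*

*b) If $u>\kappa(\epsilon,\delta)$, then $\xi$ can be chosen with finitely many real values so that*
$$\Pr(\xi\le G_Y)<\epsilon,\qquad\Pr(\xi\ge u+G_0+G_Z)<\delta, \tag{10}$$
*and so that its conditional law given $G_0=g$ is locally constant at $P_{G_0}$-almost every $g$.*

*c) With $v$ equal to the right side of (7) and $\tau=\sqrt{v_Y}/(\sqrt{v_Y}+\sqrt{v_Z})$,*
$$\sqrt v\,z_{\epsilon+\delta}\le\kappa(\epsilon,\delta)\le\sqrt v\,\big(\tau z_\epsilon+(1-\tau)z_\delta\big).$$
*The upper bound is attained if $v_0=0$ and $v_Y=v_Z$.*

*Proof.* a) The laws of $(\xi,G_0)$ are tight on $[-\infty,\infty]\times\mathbb R$. Take a weak limit along a sequence $\eta\downarrow0$. The events in (6) are open, so the portmanteau theorem gives the claim.

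b) Take a feasible $u'<u$ with its variable $\xi$, and add $(u-u')/2$ to $\xi$. The variable is finite with probability at least $1-\epsilon-\delta>0$, and $v_Y>0$. Hence the first inequality in (10) holds, and the second holds with $\le$. Replacing $\xi$ by $-\infty$ with a small independent probability makes both strict.

Now clip $\xi$ to $[-m,m]$ and round it to a multiple of $1/m$. Partition $\mathbb R$ into intervals of length $1/m$, with $0$ not an endpoint. Draw $\xi_m$ from the conditional law of the rounded variable given the interval containing $G_0$, and use the value $0$ on intervals of probability zero. Then $(\xi_m,G_0)$ converges in law to $(\xi,G_0)$. The events in (10) are closed, so $\xi_m$ satisfies (10) for large $m$.

c) By (6), $\Pr(G_Y-G_Z-G_0>u)\le\epsilon+\delta$. We may take $G_Z=-\sqrt{v_Z/v_Y}\,G_Y$. Then $G_Y-G_Z-G_0$ has variance $v$, which gives the lower bound.

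For the upper bound, take $\xi=\tau G_0+\tau\sqrt v\,z_\epsilon$. The variables $G_Y-\tau G_0$ and $G_Z+(1-\tau)G_0$ have variances $\tau^2v$ and $(1-\tau)^2v$, so (6) holds at the stated value.

If $v_0=0$ and $v_Y=v_Z$, then (6) and $\epsilon+\delta<1$ force $u>0$. The variable $\xi$ is then a random threshold for testing $\mathcal N(0,v_Y)$ against $\mathcal N(u,v_Y)$. The Neyman–Pearson lemma gives $u\ge\sqrt{v_Y}(z_\epsilon+z_\delta)$. ∎

### C. Proofs of the Main Results

**Proof of Theorem 1.**

*Part a)* Let $k$ be admissible with estimator $\Lambda$. Put $\Delta_0=\log(N/\eta)\ge1$ and $|\mathcal K|=\lfloor2^{k-3\Delta_0}\rfloor$. We may assume $k\ge3\Delta_0$, since $L_n\ge0$. Then $\log|\mathcal K|\ge k-4\Delta_0$.

Alice draws and announces $\Lambda$. If $\Lambda<0$, she chooses an independent uniform key and sends nothing more. Otherwise she puts $\ell=\lceil\Lambda+\Delta_0\rceil$ and draws independent, uniformly random functions
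$$\varphi:\mathcal X^n\to\{0,1\}^\ell,\qquad\psi:\mathcal X^n\to\mathcal K .$$
She announces $\varphi$, $\psi$ and $\varphi(X^n)$, and sets $K=\psi(X^n)$.

Bob considers the sequences whose empirical conditional entropy given $Y^n$ is at most $\Lambda/n$. There are at most $N2^\Lambda$ of them. He looks for the unique one with the announced hash value and applies $\psi$ to it. If $\Lambda\ge A_n$, the true sequence is a candidate, and a collision has probability at most $N2^{\Lambda-\ell}\le\eta$. His error probability is thus at most $\epsilon+\eta$.

For secrecy, also give Eve the joint type of $(X^n,Z^n)$, which cannot decrease the distance in Definition 2. Condition on this type, on $Z^n$ and on $\Lambda$. Since $\Lambda$ depends on $X^n$ only through $Q_n$, the sequence $X^n$ is then uniform on a set of size at least $2^{B_n}/N$.

If $\Lambda<0$, the conditional distance is zero. If $0\le\Lambda\le B_n-k$, Lemma 2 for the pair $(\varphi,\psi)$ and the triangle inequality bound it by
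$$\sqrt{2^\ell|\mathcal K|N2^{-B_n}}\le\sqrt{2N\,2^{-2\Delta_0}}\le\eta .$$
The remaining case has probability at most $\delta$. Averaging proves a).

*Part b)* Fix an $(n,\epsilon,\delta)$-protocol. Put $\eta'=\eta/3$ and $\nu=\eta'|\mathcal K|/N$. For each joint type $\pi_Z$, form the lists of Lemma 5 with $(X^n,Z^n)$ uniform on its type class. Let $\mathcal L(z^n,m)$ be the union of these lists over all $\pi_Z$. Its size is at most $\eta'|\mathcal K|$.

Let $e(\pi_Y)$ be the probability of $K\ne K'$ when $(X^n,Y^n)$ is uniform on the class of $\pi_Y$. Let $l(\pi_Z)$ be the probability of $K\in\mathcal L(Z^n,M)$ when $(X^n,Z^n)$ is uniform on the class of $\pi_Z$. Neither function depends on the state. By Lemma 1 and (9), the random joint types satisfy, in every state,
$$\mathbb E\,e(\pi_Y)\le\epsilon,\qquad\mathbb E\,l(\pi_Z)\le\delta+\eta'. \tag{11}$$

Call $\pi_Y=Q\times W'$ *typical* if $Q$ is positive and, for some state $r$, we have $d(Q,P_r)\le\rho/2$ and $W'$ is a $\rho$-perturbation of $W_r$. Define typical $\pi_Z$ in the same way with the channels $V_t$. Since $P_s(x)\ge\rho$, Hoeffding's inequality shows that, in every state, each of the two joint types is typical with probability at least $1-\eta'$ once $n\ge c'\log(2/\eta)$.

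Let $\pi_Y$ and $\pi_Z$ be typical with the same marginal $Q$. The states that witness this satisfy $d(P_r,P_t)\le\rho$. By stable degradedness, Lemma 6 provides a joint type $\pi$.

Let $(X^n,Y^n,Z^n)$ be uniform on the class of $\pi$. By permutation symmetry, the pairs $(X^n,Y^n)$ and $(X^n,Z^n)$ are uniform on the classes of $\pi_Y$ and $\pi_Z$. By Lemma 1, the likelihood ratio in Lemma 5 is at most $N2^{nI_\pi(X;Y|Z)}$. Hence
$$1-e(\pi_Y)-l(\pi_Z)\le\frac{N^2(n+1)^c\,2^{B(\pi_Z)-A(\pi_Y)}}{\eta'|\mathcal K|}.$$
Put $k=\log|\mathcal K|-\log\big(N^2(n+1)^c/\eta'^2\big)$. For all such pairs of types,
$$A(\pi_Y)>B(\pi_Z)-k\quad\Longrightarrow\quad 1-e(\pi_Y)\le l(\pi_Z)+\eta'. \tag{12}$$

We now construct the estimator. For a type $Q$, set $F_Q(u)=0$ for $u<-k$. For $u\ge-k$, set
$$F_Q(u)=\min\{e(\pi_Y):\ \pi_Y\text{ typical with marginal }Q,\ A(\pi_Y)>u\},$$
where the minimum of the empty set is $1$. This is a nondecreasing, right-continuous step function from $0$ to $1$ with finitely many jumps. Given $Q_n=Q$, let $\Lambda$ have distribution function $F_Q$.

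If $\pi_Y$ is typical with marginal $Q$, then $F_Q(u)\le e(\pi_Y)$ for all $u<A(\pi_Y)$. Therefore
$$\Pr\big(\Lambda<A(\pi_Y)\,\big|\,Q_n=Q\big)\le e(\pi_Y).$$
If $\pi_Z$ is typical with marginal $Q$, then $B(\pi_Z)\ge0$ and (12) give
$$\Pr\big(\Lambda+k>B(\pi_Z)\,\big|\,Q_n=Q\big)=1-F_Q\big(B(\pi_Z)-k\big)\le l(\pi_Z)+\eta' .$$
Average these inequalities using (11), and add the probability of an atypical type. It follows that $k$ is $(n,\epsilon+\eta',\delta+3\eta')$-admissible, which proves b). ∎

**Proof of Theorem 2.**

For the direct part, put $\eta=\min\{\epsilon,\delta\}/2$ and take $c$ from (8). With the supremum of the empty set taken as $0$, define
$$\Lambda=n\sup\{a_r:d(P_r,Q_n)\le c/\sqrt n\}+c\sqrt n,\qquad k=n\Psi(2c/\sqrt n)-2c\sqrt n .$$
Suppose that (8) holds in the true state $s$. Then $s$ takes part in the supremum, so $\Lambda\ge A_n$. Every $r$ in the supremum has $d(P_r,P_s)\le2c/\sqrt n$, and hence $a_r\le b_s-\Psi(2c/\sqrt n)$. It follows that $\Lambda+k\le nb_s-c\sqrt n\le B_n$. Thus $k$ is $(n,\eta,\eta)$-admissible, and Theorem 1a gives the right inequality in (1).

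For the converse, put $\eta=(1-\epsilon-\delta)/4$ and take states $r,t$ with $d(P_r,P_t)\le\eta/\sqrt n\le\rho$. There is a Markov chain $X-Y-Z$ with $P_{XY}=P_t\times W_r$ and $P_{XZ}=P_t\times V_t$. Run an $(n,\epsilon,\delta)$-protocol on $n$ independent copies of this chain. Its secrecy distance is at most $\delta$. By Lemma 3a, its error probability is at most $\epsilon+\eta$.

The logarithm in Lemma 5 is a sum of $n$ iid copies of $\log P(X|Y)-\log P(X|Z)$. Their variance is bounded in terms of $|\mathcal X|$. By Lemma 3b, their mean is at most $b_t-a_r+O(n^{-1/2})$. Chebyshev's inequality shows that the sum exceeds $u=n(b_t-a_r)+c\sqrt n$ with probability at most $\eta$, where $c$ depends only on $\eta$ and the alphabet sizes. Lemma 5 and (9), with $\nu=\eta|\mathcal K|$, give
$$1-(\epsilon+\eta)-(\delta+\eta)\le\eta+\frac{2^u}{\eta|\mathcal K|}.$$
Hence $\log|\mathcal K|\le u+2\log(1/\eta)$. Taking the infimum over $r,t$ proves the left inequality in (1), with $c_1=\eta$.

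Since $\omega$ is bounded and nondecreasing, (1) shows that the loss is $O(\sqrt n)$ if and only if $\omega(u)\le cu$ for some $c$ and all $u>0$. Condition (2) implies this, because $b_t-a_r\ge C+\lambda(P_t)-\lambda(P_r)$. Conversely, $\omega(u)\le cu$ gives $a_r-c\,d(P_r,P_t)\le b_t-C$ for all $r,t$. Then the Lipschitz function
$$\lambda(P)=\sup_r\,\big(a_r-c\,d(P,P_r)\big)$$
satisfies (2). ∎

**Proof of Theorem 3.**

Extend $w$ to $\mathbb R$ by constants on both sides. Concavity and monotonicity give
$$w(x+u)\le w(x)+w(u),\qquad w(u)\le w(cu)\le c\,w(u)\qquad(x\in\mathbb R,\ u\ge0,\ c\ge1). \tag{13}$$
Fix a small $\eta>0$, take $c$ from (8), and put $\hat\theta=Q_n(1)-\frac12$.

For the direct part, let $u_1=z_{\epsilon-3\eta}/(2\sqrt n)$ and $u_2=z_{\delta-3\eta}/(2\sqrt n)$. Define
$$\Lambda=\frac n8+n\,w(\hat\theta+u_1)+c\sqrt n,\qquad k=\frac n2-n\,w(u_1+u_2)-2c\sqrt n .$$
Suppose that (8) holds. If $\hat\theta\ge\theta-u_1$, then $\Lambda\ge A_n$. If $\hat\theta\le\theta+u_2$, then (13) gives $\Lambda+k\le B_n$.

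The variance of $X$ lies in $[\frac3{16},\frac14]$. By the Berry–Esseen theorem, the two conditions on $\hat\theta$ fail with probabilities at most $\epsilon-3\eta+o(1)$ and $\delta-3\eta+o(1)$, uniformly in $\theta$. So $k$ is $(n,\epsilon-\eta,\delta-\eta)$-admissible for large $n$. Theorem 1a gives
$$\frac n2-L_n(\epsilon,\delta)\le n\,w(u_1+u_2)+O(\sqrt n).$$

For the converse, let $\theta_n=(z_{\epsilon+3\eta}+z_{\delta+3\eta})/(2\sqrt n)$. Suppose that some
$$k>\frac n2-n\,w(\theta_n)+2c\sqrt n$$
is $(n,\epsilon+\eta,\delta+\eta)$-admissible. Test state $0$ against state $\theta_n$ from $X^n$ by deciding for $\theta_n$ when $\Lambda\ge na_{\theta_n}-c\sqrt n$. In state $\theta_n$, this test errs with probability at most $\epsilon+2\eta$. In state $0$, an error implies $\Lambda+k>nb_0+c\sqrt n$, which has probability at most $\delta+2\eta$.

However, the likelihood ratio test $\hat\theta>z_{\delta+3\eta}/(2\sqrt n)$ has error probabilities tending to $\epsilon+3\eta$ and $\delta+3\eta$. For large $n$, this contradicts the Neyman–Pearson lemma. Theorem 1b therefore gives
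$$\frac n2-L_n(\epsilon,\delta)\ge n\,w(\theta_n)-O(\sqrt n).$$
The $O(\sqrt n)$ terms are negligible because $w(u)/u\to\infty$. Letting $\eta\downarrow0$ and using (13) proves (4).

Finally, given $\gamma_n=o(n)$, let $w$ be the least concave majorant on $[0,\frac14]$ of the function that vanishes at $0$ and otherwise equals
$$\min\Big\{\tfrac18,\ \sqrt u+\sup_{n\ge u^{-2}}\sqrt{\gamma_n/n}\Big\}.$$
This function is bounded, nondecreasing and tends to $0$ at $0$, so $w$ has all the required properties. For fixed $c>0$ and large $n$, (13) gives
$$n\,w(c/\sqrt n)\ge\min\{c,1\}\sqrt{n\gamma_n}.$$
Since $\sqrt{n\gamma_n}/\gamma_n\to\infty$, the last assertion follows. ∎

**Proof of Corollary 1.**

We use the following theorem of van den Dries [19]. A real function that is first-order definable from polynomials and restrictions of analytic functions to compact boxes is, as $u\downarrow0$, either eventually zero or asymptotic to $cu^q$ with $c\ne0$ and $q$ rational.

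The function $\omega$ is definable in this sense, because the logarithms in $a_s$ and $b_s$ are evaluated only on a compact subinterval of $(0,\infty)$. Since $\omega(u)\to0$, either $\omega$ vanishes near zero or $q>0$. By (1), the loss is $\Theta(n^{1-q/2})$ if $q<1$, and $O(\sqrt n)$ otherwise.

For $q=i/j\in(0,1)$, take $w(u)=u^q/8$ in (3) and substitute $\theta=x^j$. The family is analytic in $x$, and $\omega(u)=\Theta(u^q)$. ∎

**Proof of Theorem 4.**

The statements about $\kappa$ follow from Lemma 7c, since $z_{2\epsilon}/z_\epsilon\to1$. It remains to prove the expansion of $L_n$.

*Step 1: Local expansions.* Let $D$ be the Jacobian of $\theta\mapsto P_\theta$ at $0$. Then $J=D^{\mathsf T}\mathrm{diag}(P_0)^{-1}D$. Put
$$R=J^{-1}D^{\mathsf T}\mathrm{diag}(P_0)^{-1},\qquad\Sigma=\mathrm{diag}(P_0)-P_0P_0^{\mathsf T}.$$
We have $RD=I$. The columns of $D$ sum to zero, so $R\Sigma=J^{-1}D^{\mathsf T}$. Consequently, for $\Gamma\sim\mathcal N(0,\Sigma)$, the vector $R\Gamma\sim\mathcal N(0,J^{-1})$ is independent of $\Gamma^\perp=\Gamma-DR\Gamma$.

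On joint distributions with a fixed support, $H(X|Y)$ is smooth and has partial derivatives $-\log P(x|y)$. The gradients of $a_\theta$ and $b_\theta$ at $0$ are therefore $D^{\mathsf T}f_Y+\alpha$ and $D^{\mathsf T}f_Z+\beta$. By (S2) they are equal, that is,
$$D^{\mathsf T}(f_Z-f_Y)=\alpha-\beta. \tag{14}$$
It follows that $(f_Z-f_Y)^{\mathsf T}\Gamma^\perp$ has variance $v_0$.

Consider any states $\theta_n\to0$. Put $\Gamma_n=\sqrt n(Q_n-P_{\theta_n})$, which converges in law to $\Gamma$, and
$$U_{Y,n}=\frac1{\sqrt n}\sum_{i=1}^n\Big(\imath_Y(X_i,Y_i)-\mathbb E_{\theta_n}[\imath_Y(X_i,Y_i)\,|\,X_i]\Big).$$
Here $\imath_Y$ is the function defined in state $0$. Define $U_{Z,n}$ likewise. The joint types deviate from their means by $O_P(n^{-1/2})$, so Taylor's formula gives
$$\begin{aligned}
A_n&=na_{\theta_n}+\sqrt n\,\big(f_Y^{\mathsf T}\Gamma_n+U_{Y,n}+o_P(1)\big),\\
B_n&=nb_{\theta_n}+\sqrt n\,\big(f_Z^{\mathsf T}\Gamma_n+U_{Z,n}+o_P(1)\big).
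\end{aligned}\tag{15}$$

Given $X^n$, the terms of the sum in $U_{Y,n}$ are independent, centered and bounded. The conditional variance of $U_{Y,n}$ tends to $\sigma_Y^2$ in probability. Hence $U_{Y,n}$ converges to $U_Y\sim\mathcal N(0,\sigma_Y^2)$ and is asymptotically independent of anything Alice generates from $X^n$. The same holds for $U_{Z,n}$, with limit $U_Z\sim\mathcal N(0,\sigma_Z^2)$.

*Step 2: Converse.* Let $u>\liminf_n(nC-L_n(\epsilon,\delta))/\sqrt n$ and $\eta\in(0,1)$. By Theorem 1b, $nC-u\sqrt n$ is $(n,\epsilon+\eta,\delta+\eta)$-admissible along a subsequence, with estimators $\Lambda_n$. Put
$$\lambda_n=(\Lambda_n-na_0)/\sqrt n,\qquad\bar\Gamma_n=\sqrt n\,(Q_n-P_0).$$
Pass to a further subsequence along which, in state $0$, the pair $(\lambda_n,\bar\Gamma_n)$ converges in law on $[-\infty,\infty]\times\mathbb R^{\mathcal X}$ to a pair $(\lambda,\bar\Gamma)$.

Fix $h\in\mathbb R^p$. The natural logarithm of the likelihood ratio of $(X^n,\Lambda_n)$ between states $h/\sqrt n$ and $0$ is
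$$h^{\mathsf T}JR\bar\Gamma_n-\tfrac12h^{\mathsf T}Jh+o_P(1).$$
Apply Lemma 4, identifying $[-\infty,\infty]$ with a compact interval. In state $h/\sqrt n$, the pair converges to a law under which $\bar\Gamma\sim\mathcal N(Dh,\Sigma)$. The limiting likelihood ratio is a function of $\bar\Gamma$ alone, so the conditional law of $\lambda$ given $\bar\Gamma$ is the same for all $h$.

By (15) and the portmanteau theorem for open sets, for every $h$,
$$\begin{aligned}
\Pr\nolimits_h\big(\lambda<f_Y^{\mathsf T}\bar\Gamma+\alpha^{\mathsf T}h+U_Y\big)&\le\epsilon+\eta,\\
\Pr\nolimits_h\big(\lambda>u+f_Z^{\mathsf T}\bar\Gamma+\beta^{\mathsf T}h+U_Z\big)&\le\delta+\eta,
\end{aligned}\tag{16}$$
where $U_Y$ and $U_Z$ are independent of $(\lambda,\bar\Gamma)$.

Put $\hat h=R\bar\Gamma$, $\zeta=h-\hat h$ and $\Gamma^\perp=\bar\Gamma-D\hat h$. The vectors $\zeta\sim\mathcal N(0,J^{-1})$ and $\Gamma^\perp$ are independent, and their laws do not depend on $h$. Define
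$$\begin{aligned}
\xi&=\lambda-f_Y^{\mathsf T}\bar\Gamma-\alpha^{\mathsf T}\hat h,& G_0&=(f_Z-f_Y)^{\mathsf T}\Gamma^\perp,\\
G_Y&=\alpha^{\mathsf T}\zeta+U_Y,& G_Z&=\beta^{\mathsf T}\zeta+U_Z .
\end{aligned}$$
The three Gaussian variables have the variances (5). By (14), the events in (16) are exactly those in (6).

It remains to obtain the independence required in (6). Average (16) over $h\sim\mathcal N(0,mI)$. Then $h$, $\zeta$ and $\Gamma^\perp$ are independent. As $m\to\infty$, the variational distance between the laws of $(\zeta,\hat h)=(\zeta,h-\zeta)$ and $(\zeta,h)$ tends to zero.

The pair $(\xi,G_0)$ is generated from $\hat h$, $\Gamma^\perp$ and independent randomness. Feeding this rule with $h$ in place of $\hat h$ makes the pair independent of $(G_Y,G_Z)$. For large $m$, it changes both probabilities by at most $\eta$. So $u$ is feasible for $(\epsilon+2\eta,\delta+2\eta)$. Since $\eta$ was arbitrary, Lemma 7a gives $u\ge\kappa(\epsilon,\delta)$.

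*Step 3: Direct part.* Let $u>\kappa(\epsilon,\delta)$ and $k=nC-u\sqrt n$. Let $\hat\theta$ minimize
$$\sum_x\big(Q_n(x)-P_\theta(x)\big)^2/P_0(x)$$
over $\theta\in\mathcal S$. Put
$$S_n=\sqrt n\,(f_Z-f_Y)^{\mathsf T}(Q_n-P_{\hat\theta}),\qquad T_n=\tfrac n2\,(b_{\hat\theta}-a_{\hat\theta}-C)\ge0 .$$
Draw $\xi_n$ from the conditional law of Lemma 7b at $G_0=S_n$, and define the estimator
$$\Lambda=na_{\hat\theta}+nf_Y^{\mathsf T}(Q_n-P_{\hat\theta})+T_n+\sqrt n\,\xi_n .$$

By compactness, uniform bounds on its two error probabilities follow from bounds along convergent sequences of states $\theta_n\to\theta_\infty$. The choice of $\hat\theta$ gives $P_{\hat\theta}-P_{\theta_n}=O_P(n^{-1/2})$. By continuity and injectivity, $\hat\theta\to\theta_\infty$ in probability.

If $\theta_\infty\ne0$, then $a_{\theta_\infty}<b_{\theta_\infty}-C$. The variables $A_n/n$ and $(B_n-k)/n$ converge to these two numbers, and $\Lambda/n$ converges to their midpoint. Both error probabilities tend to zero.

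Let $\theta_\infty=0$. Then $P_{\hat\theta}-P_{\theta_n}=(D+o_P(1))(\hat\theta-\theta_n)$. Since $D$ is injective, $\hat\theta-\theta_n=O_P(n^{-1/2})$. With probability tending to one, $\hat\theta$ is interior and satisfies the normal equations. These give
$$\sqrt n\,(\hat\theta-\theta_n)=R\Gamma_n+o_P(1),\qquad\sqrt n\,(Q_n-P_{\hat\theta})=\Gamma_n-DR\Gamma_n+o_P(1).$$
Substituting into (15) yields
$$\begin{aligned}
\Lambda-A_n&=T_n+\sqrt n\,\big(\xi_n-(U_{Y,n}-\alpha^{\mathsf T}R\Gamma_n)+o_P(1)\big),\\
B_n-\Lambda-k&=T_n+\sqrt n\,\big(u+S_n+(U_{Z,n}-\beta^{\mathsf T}R\Gamma_n)-\xi_n+o_P(1)\big).
\end{aligned}$$

The conditional law in Lemma 7b is almost surely locally constant, so $(\xi_n,S_n)$ converges to $(\xi,G_0)$. By Step 1, this convergence is joint with that of $U_{Y,n}-\alpha^{\mathsf T}R\Gamma_n$ to an independent $G_Y$. The same holds for $U_{Z,n}-\beta^{\mathsf T}R\Gamma_n$ and $G_Z$.

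Since $T_n\ge0$, the portmanteau theorem for closed sets bounds the upper limits of the two error probabilities by the probabilities in (10). Thus, for some $\eta>0$ and all large $n$, the number $k$ is $(n,\epsilon-\eta,\delta-\eta)$-admissible. Theorem 1a gives
$$L_n(\epsilon,\delta)\ge nC-u\sqrt n-O(\log n).$$
Letting $u\downarrow\kappa(\epsilon,\delta)$ completes the proof. ∎

## V. Conclusion

For stably degraded compound sources, estimation followed by hashing is optimal up to $O(\log n)$ bits and polynomially small changes of the error levels. In this sense the two-phase structure of [3] remains the right one for arbitrary sets of marginals. Its first phase, however, is no longer free. Under (S1)–(S3) it adds inverse Fisher information terms to the dispersion, and under continuity alone it can make the convergence to capacity arbitrarily slow.

The results do not cover non-degraded sources or a constrained public rate. The converses hold under the security index of [3], but the exact second-order term for that criterion is not determined here.
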